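# Energy Threshold for Phase Unwrap From Very Noisy Data: Convex and Bounded-Curvature Phases

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how weak a signal may be before no method can reconstruct its absolute phase. Consider an $N\times N$ image in Gaussian noise, with phase second derivatives bounded by $L\le 1/N$ and a known initial frequency. The phase range is then at most of order $F=LN^2$. We prove that, for large $F$, the total signal-to-noise ratio (SNR) needed for an error small compared with $F$ is of order $F/\log F$. The shape of the surface can thus be found with vanishing energy per fringe, although the exact fringe order cannot. The same threshold holds for convex phases with slope at most $LN$ and no curvature bound. In dimension $d\ge2$ it is $(F/\log F)^{d/2}$. For arbitrarily large images, small $L$, slope at most one radian per pixel, and pixel SNR $\rho$ below a small multiple of $L$, the minimax error of the local frequency is $\sqrt L\exp\Theta(L/\rho)$ until it saturates. The estimate combines local quadratic approximations over many window sizes and uses only the wrapped phase. The constants are not optimized.**

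***Index Terms*—Local polynomial approximation (LPA), minimax accuracy, phase unwrapping, threshold effect, window size selection.**

## I. Introduction

In coherent imaging the phase is observed modulo $2\pi$ and in noise. Its reconstruction relies on pooling observations over windows where the phase has a simple form. The *PhaseLa* algorithm of Katkovnik, Astola, and Egiazarian [1] fits a plane to the argument of cos and sin in a sliding window of adaptive size. Its accuracy is analyzed in [1] for small errors and for phases with second derivatives bounded by a constant $L$.

For this class, a plane is guaranteed to be within about one radian of the phase only on windows of side about $L^{-1/2}$. If the SNR per pixel is $\rho$, such a window collects the SNR $\mu=\rho/L$. When $\mu\ll1$, small windows are dominated by noise and large ones lose coherence. *Can anything be reconstructed in this regime, and where is the true limit?*

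Three lines of earlier work are relevant.

### A. Local Fit and Tracking

Phase tracking [1], [2], windowed Fourier ridges [3], and local denoising followed by global unwrapping [4] all use a coherent fit in a window. They are designed for data where some window gives a reliable phase estimate.

### B. Nonparametric Theory for Modulo Data

Error bounds for smooth functions observed modulo one are proved in [5]–[7]. In particular, [7] attains the usual Hölder rates by LPA of cos and sin. These rates concern a fixed function and a growing sample, so that $\mu\to\infty$.

### C. Detection of Weak Chirps

For one-dimensional signals, chains of chirplets can detect a signal that no single chirplet reveals [8], [9]. This led Arias-Castro, Candès, Helgason, and Zeitouni [10] to the detection of a lattice path of length $m$ in noise. They showed that an amplitude $\gg(\log m)^{-1/2}$ suffices and an amplitude $\ll(\log m)^{-1}(\log\log m)^{-1/2}$ does not. Chatterjee and Zeitouni [11] extended the positive result to an unknown starting point.

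These are the closest results. They concern paths, and their two bounds do not match. We know of no earlier result on the reconstruction of phase surfaces as $\mu\to0$.

## II. Proposed Approach

Let $d\ge2$, $\Omega=[0,N]^d$, and $X=\{1,\dots,N\}^d$. We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. The positive constants $c,C$ depend only on $d$ and may change between occurrences.

The observations are

$$u(x)=Ae^{\mathrm i\varphi(x)}+\varepsilon(x),\qquad x\in X. \tag{1}$$

The real and imaginary parts of the $\varepsilon(x)$ are independent $\mathcal N(0,\sigma^2)$, and $\rho=A^2/(2\sigma^2)\le1$. The wrapped data are

$$z=u/|u|=e^{\mathrm i(\varphi+\Delta\varphi)}.$$

The errors $\Delta\varphi$ are independent and identically distributed, and $m=Ee^{\mathrm i\Delta\varphi}$ satisfies $c\rho\le|m|^2\le C\rho$. Our estimates use only $z$. Our lower bounds hold even if $u$, $A$, and $\sigma$ are given.

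We consider two classes of phases.

1) *Bounded curvature.* The class $\Phi(L)$ consists of the $C^2$ functions on $\Omega$ with
$$\nabla\varphi(0)=0,\qquad|\nabla\varphi|\le1,\qquad|\partial_k\partial_l\varphi|\le L.$$
The first condition gives the initial frequency, and the second excludes aliasing.

2) *Convex phases.* For $LN\le1$, the class $\Psi(L)$ consists of the convex functions on $\Omega$ with $|\nabla\varphi|\le LN$ almost everywhere. Concave phases reduce to this class by conjugating the data.

With $\|\cdot\|$ the root-mean-square norm over $X$, the minimax errors are

$$\mathrm{RMSE}_\omega^2=\inf_{\hat\omega}\sup_\varphi E\|\hat\omega-\nabla\varphi\|^2,\qquad
\mathrm{RMSE}_\varphi^2=\inf_{\hat\varphi}\sup_\varphi E\min_{a\in\mathbb R}\|\hat\varphi-\varphi-a\|^2 .$$

The results are expressed through

$$T=\min(N,1/L),\qquad F=LT^2,\qquad\mu=\rho L^{-d/2}. \tag{2}$$

The idea is easiest to see for $d=2$. Suppose that on a window of side $r$ the gradient of $\varphi$ is within $\epsilon Lr$ of the gradient of a quadratic. After this quadratic is removed, the signal is coherent on blocks of side $s=1/(\epsilon Lr)$. The sum of the block energies then exceeds its noise mean by about $\rho s^2(r/s)=\mu/\epsilon$ standard deviations, whatever $r$ is.

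We show that, among $n$ dyadic window sizes around a suitable point, $\epsilon$ is of order $1/n$ on average. The search for the point and the quadratics costs only a constant per window. Thus it is enough that $\mu n$ be large, and about $\log F$ sizes are available. The contribution of this paper is to prove this and to show that no method does better in order.

Section III introduces the multiwindow statistic. Section IV states the accuracy results, Section V gives the algorithm, and Section VI discusses sources and limitations. All proofs are in the Appendix.

## III. Multiwindow Phase LPA

### A. Approximation Errors Over Many Windows

The following variant of Bourgain's theorem on radial variation [12] supplies the point. It needs only a one-sided bound on the Laplacian.

*Proposition 1 (Summable Errors):* There is $j_0=j_0(d)\ge3$ with the following property. Let $f$ be Lipschitz on $[0,1]^d$, with $|\nabla f|\le d$ and $\Delta f\ge-d^2$ in the sense of distributions. Then there are a point $x_*\in[3/8,5/8]^d$, a vector $b$, and symmetric matrices $M_j$, $j\ge j_0$, such that

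$$|M_{j_0}|+\sum_{j\ge j_0}|M_{j+1}-M_j|+\sum_{j\ge j_0}\beta_j\le C, \tag{3}$$

where

$$\beta_j=2^{j(d+1)}\int_{|y-x_*|\le2^{-j}}|\nabla f(y)-b-M_j(y-x_*)|\,dy .$$

### B. Templates and the Test Statistic

Let $L=\ell^{-2}$, where $\ell$ is a power of two. Let $U\subset\Omega$ be a cube with integer vertices and side $h=2^n\ell\le\ell^2$. We call $U$ *regular about* $\omega_0$ if, on $U$,

$$|\nabla\varphi|\le1,\qquad|\nabla\varphi-\omega_0|\le dLh,\qquad\varphi+\tfrac12dL|x|_2^2\ \text{ is convex}. \tag{4}$$

For $\varphi\in\Phi(L)$, every window is regular about $\nabla\varphi(x)$ for each $x\in U$.

Put $I=\{j\in\mathbb Z:n/4\le j\le n/2\}$ and $r_j=2^{-j}h$. A *template* $\tau=(a,b,(M_j)_{j\in I})$ consists of:

1) a point $a\in U$ at distance at least $h/4$ from the boundary, on the lattice of step $\ell$ through the vertices of $U$;
2) a frequency $b\in\ell^{-1}\mathbb Z^d$ with $|b|\le1$;
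3) symmetric matrices $M_j$ with entries in $(L/n)\mathbb Z$ and $\sum_{j\in I}|M_j-M_{j-1}|_1\le K_1L$.

Here $|\cdot|_1$ is the sum of the absolute entries, and the matrix preceding the first one is zero. The template defines disjoint windows and a quadratic on each of them:

$$Q_j=a+(r_j/2,r_j]^d,\qquad q_j(x)=b^T(x-a)+\tfrac12(x-a)^TM_j(x-a).$$

Let $\bar n$ be the largest power of two not exceeding $\kappa n$, where $\kappa$ is a small constant, and let $s_j=\bar n\ell^2/r_j$. For large $n$, $s_j$ is a power of two and $2^j\le s_j\le\ell\le r_j/2$. Divide $Q_j$ into $N_j=(r_j/2s_j)^d$ blocks $B$ of side $s_j$, and define

$$Z_B=s_j^{-d/2}\sum_{x\in B\cap X}z(x)e^{-\mathrm iq_j(x)},\qquad
S(\tau)=\sum_{j\in I}N_j^{-1/2}\sum_{B\subset Q_j}\big(|Z_B|^2-1\big). \tag{5}$$

The cosine loss of [1] on $B$, minimized over the intercept of $q_j$, equals $s_j^d-s_j^{d/2}|Z_B|$. So $S$ pools the quality of many local fits.

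*Proposition 2 (Window Test):* There are constants $K_1,\kappa,\Gamma,K_2,n_0$, depending only on $d$, with the following property. Let $\mu\le1$, $n\ge n_0$, and let $U$ be regular about $\omega_0$. Then, with probability at least $1-8^{-n}$, both statements below hold.

1) $S(\tau)\le\Gamma n$ for all templates with $(d+2)Lh<|b-\omega_0|\le4^nLh$.
2) If $\mu n^{d/2}\ge K_2$, then $S(\tau)>\Gamma n$ for some template with $|b-\omega_0|\le(d+1)Lh$ and $|b|\le\operatorname{ess\,sup}_U|\nabla\varphi|$.

## IV. Estimate Accuracy

*Proposition 3 (Minimax Accuracy):* Let $d\ge2$, $F\ge C$, and $\mu\le c$. For the class $\Phi(L)$ in model (1),

$$c\min\big\{\sqrt F,\,e^{c\mu^{-2/d}}\big\}\le\frac{\mathrm{RMSE}_\omega}{\sqrt L}\le C\min\big\{\sqrt F,\,e^{C\mu^{-2/d}}\big\}, \tag{6}$$

$$c\min\big\{F,\,e^{c\mu^{-2/d}}\big\}\le\mathrm{RMSE}_\varphi\le CN\sqrt L\,\min\big\{\sqrt F,\,e^{C\mu^{-2/d}}\big\}. \tag{7}$$

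*Proposition 4 (Energy Threshold):* Let $d\ge2$, $LN\le1$, $F=LN^2\ge C$, and $\mu\le c$. Let $\mathcal E=\rho N^d$ be the total SNR, and put

$$\lambda=\mu^{2/d}\log F=\mathcal E^{2/d}\,\frac{\log F}{F}.$$

1) If $\lambda\le c$, then $\mathrm{RMSE}_\varphi\ge cF$ for both $\Phi(L)$ and $\Psi(L)$. Moreover, for any test of pure noise against either class, the false-alarm probability and the worst-case miss probability sum to at least $0.9$.

2) If $\lambda\ge C$, then
$$\mathrm{RMSE}_\varphi\le CF^{1/2+C/\lambda}\ \text{ for }\Phi(L),\qquad\mathrm{RMSE}_\varphi\le CF/\sqrt\lambda\ \text{ for }\Psi(L).$$

*Discussion of Propositions 3 and 4* (for $d=2$).

1) The estimate $\hat\varphi=0$ has error $O(F)$. Below $\mathcal E=cF/\log F$, no method improves on this order. For $\Phi(L)$, a constant-factor increase of the energy brings the error down to $O(F^{3/4})$.

2) There is no critical value of $\mu=\rho/L$ at which the frequency is lost. For any fixed small $\mu$, its error is $O(\sqrt L)$, uniformly in the image size. The constant grows exponentially in $1/\mu$, and by (6) this growth is unavoidable.

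3) For $N\ge1/L$ we have $F=1/L$. The pixel SNR at which the frequency is lost is then of order $L/\log(1/L)$, however large the image is.

4) By (7), the phase error is many radians when $\mu$ is small and $F$ is large. What is recovered is the shape of the surface, not the exact fringe order.

5) The class $\Psi(L)$ allows creases. Up to sign, it includes pyramids such as the test function of [1], which have no second-derivative bound.

## V. Multiwindow Algorithm

For the class $\Phi(L)$, first increase $L$ by a factor less than four so that $L=\ell^{-2}$ with $\ell$ a power of two. This changes only the constants. Put $h_n=2^n\ell$, and let $n_1$ be the largest $n$ with $h_n\le T$.

For every pixel $x$, set $\hat\omega_{n_1+1}=0$. Then, for $n=n_1,n_1-1,\dots,n_0$:

1) **choose a window** $U_n\ni x$ of side $h_n$ in $\Omega$, by any fixed rule;
2) **maximize** $S(\tau)$ over its templates with $|b-\hat\omega_{n+1}|\le(3d+5)Lh_n$;
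3) **if the maximum exceeds** $\Gamma n$, set $\hat\omega_n$ equal to the maximizing $b$; **otherwise stop**.

The estimate $\hat\omega(x)$ is the last value set. The phase estimate $\hat\varphi(x)$ is the sum of the appropriate components of $\hat\omega$ along a fixed shortest lattice path from $(1,\dots,1)$ to $x$.

The algorithm needs $L$ but not $\rho$. For fixed $a$ and $b$, step 2 is a dynamic program whose state is $M_j$ together with the variation used so far. The running time is therefore polynomial in $N$ for fixed $d$. A version for convex phases is given in Appendix C.

## VI. Concluding Remarks

For the two classes considered, the energy needed to find the shape of the absolute phase has exact order $(F/\log F)^{d/2}$. We add some remarks on sources and limitations.

1) Proposition 1 and its reweighting proof adapt the ideas of Bourgain [12]; see [13], [14] for higher-dimensional versions. The classical estimate at typical points [15] bounds only $\sum\beta_j^2$. It would give $\epsilon\approx n^{-1/2}$ instead of $n^{-1}$. The improvement uses the fact that the frequency field is a gradient, so that a single scalar function, $\Delta\varphi$, controls it.

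2) Chaining local templates is the idea of [8], [9]. There the chain runs along the signal, whereas ours runs through the window sizes.

3) The lower bound uses the second-moment method with a multiscale prior, as in [10]. That prior comes from the unpredictable paths of [16], [17]. We also use local nondeterminism in the sense of Berman [18]. The additional ingredient is the irregular amplitude sequence (14), which randomizes the curvature enough to avoid any further logarithmic loss. The argument needs $d\ge2$.

4) We have not found the sharp constants, nor the exact order of $\mathrm{RMSE}_\varphi$ above the threshold. We report no simulations and make no claim about images of practical size.

## Appendix

### A. Proof of Proposition 1

Subtract a constant so that $f(0)=0$. Multiply $f$ by a smooth cutoff that equals one on $[1/4,3/4]^d$ and is supported in $(0,1)^d$, and extend the result periodically. Now $|\nabla f|\le C$ and $g:=\Delta f\ge-C$. Integrals without a domain are over the torus.

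Let $P_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$, $\xi\in\mathbb Z^d$. Here $\chi$ is smooth and even, equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge2$. Put $D_j=P_{j+1}-P_j$ and $g_j=D_jg$. Each $D_j$ is a self-adjoint convolution on $\mathbb R^d$ with a dilate of one Schwartz kernel.

Choose a real trigonometric polynomial $p$ with $\int p>0$ that lies below the indicator of $Q_*=[3/8,5/8]^d$. Choose $j_0\ge3$ so that the spectrum of $p$ lies in $|\xi|<2^{j_0}$. All indices below are at least $j_0$.

*Weights.* For a small constant $\theta>0$, define

$$w_{j_0}=1,\qquad w_{j+1}=w_j-\theta D_j(w_j\operatorname{sign}g_j).$$

We claim that $w_j>0$ and

$$w_j(y)\le(1+2^j|x-y|)\,w_j(x)\quad(x,y\in\mathbb R^d),\qquad|w_{j+1}/w_j-1|\le\tfrac14. \tag{8}$$

Suppose that $w_j$ is positive and satisfies the first inequality. Then $a_j=D_j(w_j\operatorname{sign}g_j)/w_j$ satisfies $|a_j|\le C$ and $|\nabla a_j|\le C2^j$. For small $\theta$ this gives the second inequality. With $t=2^j|x-y|$, it also gives

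$$\frac{w_{j+1}(y)}{w_{j+1}(x)}\le(1+t)\big(1+\tfrac12\min(1,t)\big)\le1+2t .$$

This proves (8) by induction.

Put $\delta_j=\int w_j|g_j|$. We have $\int w_j=1$ and

$$\langle g,w_{j+1}\rangle=\langle g,w_j\rangle-\theta\delta_j,\qquad\langle g,w_{j_0}\rangle=0,\qquad\langle g,w_j\rangle\ge-C.$$

Hence $\sum_j\delta_j\le C$.

The $w_j$ converge weakly to a probability measure $\nu$, whose Fourier coefficients agree with those of $w_j$ for $|\xi|<2^j$. In particular, $\nu(Q_*)\ge\int p\,d\nu=\int p>0$.

*Choice of the point.* Put $k_j(x)=2^{jd}(1+2^j|x|)^{-d-2}$. By (8), $k_j*w_j\le Cw_j$.

Take a nonnegative Schwartz function $\pi_0$ of integral one with spectrum in $|\xi|<1$, and let $\pi_j(x)=2^{jd}\pi_0(2^jx)$. Since $k_j\le Ck_j*\pi_j$ and $\pi_j*\nu=\pi_j*w_j\le Cw_j$, we obtain $k_j*\nu\le Cw_j$.

For $G_j=k_j*|g_j|$ it follows that $\int G_j\,d\nu\le C\delta_j$. For $i\ge j$,

$$\int k_j*G_i\,d\nu\le C\int w_jG_i\le C(4/3)^{i-j}\int w_iG_i\le C(4/3)^{i-j}\delta_i .$$

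Therefore the function

$$H=\sum_jG_j+\sum_j\sum_{i\ge j}2^{j-i}\,k_j*G_i$$

satisfies $\int H\,d\nu\le C$. Choose $x_*\in Q_*$ with $H(x_*)\le C$.

*Approximation.* On the spectrum of $D_j$, the Laplacian is inverted by a smooth multiplier. Hence

$$|\nabla^sD_jf|\le C2^{j(s-2)}G_j,\qquad s=1,2,3 .$$

Also, $G_j(y)\le CG_j(x_*)$ when $|y-x_*|\le2^{-j}$.

Put $M_j=\nabla^2P_jf(x_*)$ and $b=\lim_j\nabla P_jf(x_*)$. Then $|M_{j_0}|\le C$ and $|M_{j+1}-M_j|\le CG_j(x_*)$. Expand $\nabla f=\nabla P_jf+\sum_{i\ge j}\nabla D_if$ in $L^1$, and apply Taylor's formula to the first term. This gives

$$\beta_j\le C2^{-j}+C\sum_i2^{-|i-j|}G_i(x_*)+C\sum_{i\ge j}2^{j-i}(k_j*G_i)(x_*).$$

Thus $\sum\beta_j\le C(1+H(x_*))$, which proves (3). ∎

### B. Proof of Proposition 2

The constants are fixed in the order $K_1,\kappa,\Gamma,K_2,n_0$. We write $\operatorname{avg}$ for a mean value.

We use the following standard fact. If $f$ is convex on the concentric double $2Q$ of a cube $Q$, then for every vector $v$,

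$$\operatorname*{ess\,sup}_Q|\nabla f-v|\le C\operatorname*{avg}_{2Q}|\nabla f-v| . \tag{9}$$

It follows from the interior Lipschitz estimate for convex functions [19, Sec. 6.3] and Poincaré's inequality.

*Means.* Put $g=\varphi-q_j$ on $Q_j$, and let $\gamma_B$ be the mean of $e^{\mathrm ig}$ over the pixels of $B$. Then $E|Z_B|^2=1-|m|^2+|m|^2s_j^d|\gamma_B|^2$. Therefore

$$ES(\tau)=D\sum_{j\in I}\Big(\operatorname*{avg}_{B\subset Q_j}|\gamma_B|^2-s_j^{-d}\Big),\qquad D=|m|^2\ell^d(\bar n/2)^{d/2}. \tag{10}$$

*A good template.* Let $x_0$ be the lowest vertex of $U$. Apply Proposition 1 to

$$f(t)=\big[\varphi(x_0+ht)-h\,\omega_0^Tt\big]/(Lh^2).$$

In the original coordinates this gives $x_*$, $b_*$, and $M_j^*$. By (3), $b_*$ is a limit of averages of $\nabla\varphi$. So $|b_*-\omega_0|\le dLh$ and $|b_*|\le\operatorname{ess\,sup}_U|\nabla\varphi|$.

Round the coordinates of $x_*$ down, those of $b_*$ toward zero, and the entries of $M_j^*$ to the nearest admissible values. By (3), the result is a template if $K_1$ is a large enough constant. Its frequency satisfies the two bounds in statement 2.

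We have $Q_j\subset x_*+[-r_j,r_j]^d$ and $\ell\le r_j/n$. Hence

$$\operatorname*{avg}_{Q_j}|\nabla g|\le CLr_j(\beta_j+1/n).$$

Next apply (9) to $\varphi+\frac12dL|x-x_*|_2^2$ on $x_*+[-2r_j,2r_j]^d$, using $\beta_{j-1}\le C$. This gives $|\nabla g|\le CLr_j\le C2^{-n/4}$ on $Q_j$.

Poincaré's inequality on $B$, together with this last bound for the passage to pixel values, yields

$$1-|\gamma_B|\le Cs_j\operatorname*{avg}_B|\nabla g|+C2^{-n/4}.$$

Since $s_jLr_j=\bar n\le\kappa n$ and $\sum\beta_j\le C$, the sum in (10) is at least

$$|I|-C\kappa n-Cn2^{-n/4}.$$

This is at least $n/10$ for small $\kappa$ and large $n$. Thus the good template has

$$ES(\tau)\ge Dn/10. \tag{11}$$

*Wrong frequencies.* Suppose that $|b-\omega_0|>(d+2)Lh$, and choose a coordinate direction in which this holds. For large $n$, $|M_j(x-a)|\le Lh\le1$ on $Q_j$.

By (4), the unit increments $\delta_t$ of $g$ along a row of $B$ in this direction have one sign and satisfy $Lh\le|\delta_t|\le3$. They lie in an interval of length $CLh$. Also, $\delta_t+(d+K_1)Lt$ is nondecreasing in $t$. So their total variation is at most $CLh$.

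Write

$$e^{\mathrm ig(t)}=\frac{e^{\mathrm ig(t+1)}-e^{\mathrm ig(t)}}{e^{\mathrm i\delta_t}-1}$$

and sum by parts. Each row sum is then at most $C/(Lh)$ in modulus. Hence $|\gamma_B|\le C/(s_jLh)\le C2^{-n/4}$, and for large $n$,

$$ES(\tau)\le Cn^{1+d/2}2^{-n/2}\le1. \tag{12}$$

*Deviations.* For a fixed template the $Z_B$ are independent. The centered $Z_B$ are uniformly sub-Gaussian by Hoeffding's inequality, and $|EZ_B|^2\le|m|^2\ell^d\le C$. So the $|Z_B|^2$ are uniformly subexponential.

The weights $N_j^{-1/2}$ in (5) are at most one, and their squares sum to $|I|\le n$. Bernstein's inequality [20, Th. 2.8.2] gives, for $\Gamma\ge1$,

$$P\big(|S-ES|>\Gamma n/2\big)\le2e^{-c\Gamma n}.$$

We now count the templates with $|b-\omega_0|\le4^nLh$. There are at most $2^{nd}$ points $a$ and $(2\cdot8^n+1)^d$ frequencies $b$. The matrix increments, in units of $L/n$, form an integer vector of dimension at most $d^2n$ and $\ell^1$ norm at most $K_1n$. There are at most $e^{Cn}$ such vectors.

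So, for $\Gamma$ large, all these templates satisfy $|S-ES|\le\Gamma n/2$ with probability at least $1-8^{-n}$. Statement 1 then follows from (12). Statement 2 follows from (11), because $\mu n^{d/2}\ge K_2$ gives $D\ge20\Gamma$ when $K_2$ is large. ∎

### C. Upper Bounds in Propositions 3 and 4

*Bounded curvature.* Fix a pixel $x$ and put $\omega_0=\nabla\varphi(x)$. Initially,

$$|\hat\omega_{n_1+1}-\omega_0|\le\min(1,dLN)\le dLh_{n_1+1}.$$

Later steps move the estimate by $O(Lh_{n_1})$ in total. So the error never exceeds $CLT=C\sqrt{LF}$.

Let $n_*=\max\{n_0,\lceil(K_2/\mu)^{2/d}\rceil\}$. If $n_*>n_1$, the bound just given suffices, so assume $n_*\le n_1$.

Suppose that $n\ge n_*$, that $|\hat\omega_{n+1}-\omega_0|\le(d+2)Lh_{n+1}$, and that the event of Proposition 2 holds for $U_n$. The search range then contains the template of statement 2. It also lies within $(5d+9)Lh_n\le4^nLh_n$ of $\omega_0$. So the algorithm does not stop, and statement 1 gives $|\hat\omega_n-\omega_0|\le(d+2)Lh_n$.

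Let $\hat n$ be the largest $n\in[n_*,n_1]$ at which the event fails, with $\hat n=n_*-1$ if there is none. By induction and the geometric decrease of the remaining steps, the final error is at most $CLh_{\hat n}=C\sqrt L\,2^{\hat n}$. Hence

$$E|\hat\omega(x)-\nabla\varphi(x)|^2\le CL\Big(4^{n_*}+\sum_{n\ge n_*}4^n8^{-n}\Big)\le CL\,4^{n_*}. \tag{13}$$

This proves the upper bound in (6).

A unit increment of $\varphi$ differs from the corresponding partial derivative by at most $L$. Minkowski's inequality along a path of at most $dN$ steps gives the upper bound in (7). For $LN\le1$ we have $N\sqrt L=\sqrt F$ and $e^{C\mu^{-2/d}}=F^{C/\lambda}$. This gives Proposition 4, part 2, for $\Phi(L)$.

*Convex phases.* Here $C\le\lambda\le\log F$. Let $c_1$ be a small constant, and choose a power of two $\ell$ such that $L'=\ell^{-2}$ lies in $[c_1\lambda L,4c_1\lambda L]$. We may assume $c_1\lambda\ge1$. Put

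$$n=\lfloor\tfrac14\log_2F\rfloor,\qquad h=2^n\ell,\qquad\mu'=\rho\ell^d.$$

For small $c_1$ and large $F$, using $1/L\ge F$, we have

$$h\le\ell^2,\qquad h\le NF^{-1/4},\qquad\mu'\le1,\qquad\mu'n^{d/2}\ge K_2,\qquad4^nL'h\ge2LN.$$

Tile $\mathbb R^d$ by cubes $U$ of side $h$ with integer vertices, and retain those with $2U$ in the interior of $\Omega$. On each retained cube, let $\hat\omega$ be the frequency of the template that maximizes $S$ subject to $|b|\le LN$, with $L'$ in place of $L$. Elsewhere put $\hat\omega=0$.

The measure $\Delta\varphi$ has total mass at most $CLN^d$ in the interior of $\Omega$, and it dominates every entry of the Hessian measure. Let $\omega_0$ be the mean of $\nabla\varphi$ over $2U$. By (9) and Poincaré's inequality for functions of bounded variation,

$$\operatorname*{ess\,sup}_U|\nabla\varphi-\omega_0|\le Ch^{1-d}\,\Delta\varphi(2U).$$

So $U$ is regular for $L'$ unless $\Delta\varphi(2U)\ge cL'h^d$. The irregular cubes occupy a fraction at most $CL/L'\le C/\lambda$ of $\Omega$. Proposition 2 gives

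$$N^{-d}E\int_\Omega|\hat\omega-\nabla\varphi|^2\le C(LN)^2\Big(\frac1\lambda+\frac hN+8^{-n}\Big)+C(L'h)^2\le\frac{C(LN)^2}{\lambda}.$$

Let $\hat\varphi\in\Psi(L)$ minimize $\int_\Omega|\nabla\hat\varphi-\hat\omega|_2^2$. Its gradient satisfies the same bound. By Poincaré's inequality, its root-mean-square error modulo a constant is at most $CLN^2/\sqrt\lambda$. Passing to pixel values adds at most $CLN\le C$. ∎

### D. Lower Bounds in Propositions 3 and 4

*The prior.* In this subsection $\ell=\lceil K_0L^{-1/2}\rceil$, where $K_0$ is a large constant, and $t=x/\ell$. Let $J\ge1$ be an integer with $2^J\ell\le T$. Then $2^J\le\ell/K_0^2$.

Let $2^{v(i)}$ be the largest power of two dividing $i$, and put

$$\epsilon_j=J^{-1}2^{3v(j+1)/4},\qquad0\le j<J. \tag{14}$$

We use two properties of this sequence. First, $\sum_j\epsilon_j\le\sum_{v\ge0}2^{-v/4}\le C$. Second, any $k$ consecutive levels contain one with $\epsilon_j\ge(k/2)^{3/4}/J$.

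Take a smooth $\eta$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}\eta(t-k)=1$. Define

$$\psi_\xi(t)=\sum_{j=0}^{J-1}\epsilon_j4^j\sum_{k\in\mathbb Z^d}\sum_{\alpha}\xi_{jk\alpha}\,(2^{2-j}t-k)^\alpha\,\eta(2^{2-j}t-k).$$

Here $\alpha$ runs over the multi-indices of degree at most two, and the $\xi_{jk\alpha}$ are independent and uniform on $[-1/2,1/2]$. Only finitely many of them matter on the image. We have $|\psi_\xi|\le C4^J$ and $|\nabla\psi_\xi|\le C2^J$. The derivatives of each fixed order at least two are bounded independently of $J$.

Next, let

$$\psi_\vartheta(t)=\sum_{y\in\mathbb Z^d}\vartheta_y\tilde\eta(t-y).$$

The smooth function $\tilde\eta$ equals one on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$. The $\vartheta_y$ are independent and uniform on $[-\pi,\pi]$.

Finally, fix a nonzero smooth $\zeta$ supported in $(0,1)^d$, and let

$$\psi_e(t)=K_3\,4^J\sum_ke_k\zeta(2^{-J}t-k),\qquad e_k=\pm1.$$

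This sum runs over the $V=\lfloor N/(2^J\ell)\rfloor^d$ boxes $2^J(k+[0,1]^d)$ contained in $\Omega/\ell$. The constant $K_3$ is chosen below, independently of $K_0$.

The random phase is

$$\varphi(x)=\psi_\xi(t)-t^T\nabla\psi_\xi(0)+\psi_\vartheta(t)+\psi_e(t). \tag{15}$$

For large $K_0$ it satisfies

$$\nabla\varphi(0)=0,\qquad|\nabla\varphi|\le LT/4,\qquad|\partial_k\partial_l\varphi|\le L/(2d).$$

Thus $\varphi\in\Phi(L)$. If $LN\le1$, then also $\varphi+L|x|_2^2/4\in\Psi(L)$. Adding a known function to the phase is a known rotation of the data, so it suffices to treat (15).

Let $\mathcal Y$ be the set of $y\in\mathbb Z^d$ whose cell $\ell(y+(0,1]^d)$ contains pixels. Then $|\mathcal Y|\le CV2^{Jd}$.

For $0\in Y\subset\mathcal Y$ and $y\in\mathcal Y\setminus Y$, let $\Lambda(y,Y)$ be the least number with the following property. For every Euclidean unit vector $v$ there is a real coefficient vector $\xi$, not restricted to the cube, such that

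$$\nabla\psi_\xi=0\ \text{on }Y,\qquad\nabla\psi_\xi(y)=v,\qquad|\xi|_2\le\Lambda(y,Y).$$

*Lemma 1:* We have

$$\sum_{y\in\mathcal Y\setminus Y}\Lambda(y,Y)^d\le CJ^d(V+|Y|).$$

*Proof:* Let $\theta_{j,a}(t)$ be the sum of $\eta(2^{2-j}t-k)$ over $|k-2^{2-j}a|\le2$. It equals one for $|t-a|\le2^j/4$ and zero for $|t-a|\ge\frac34\,2^j$. If $p$ is a polynomial of degree at most two, then $p\,\theta_{j,a}=\psi_\xi$ with

$$|\xi|_2\le\frac{C}{\epsilon_j4^j}\max_{|t-a|\le2^j}|p(t)|. \tag{16}$$

Give $y$ the level $j=\min\{\lfloor\log_2\operatorname{dist}(y,Y)\rfloor,J-1\}$. The function $v^T(t-y)\,\theta_{j,y}(t)$ shows that

$$\Lambda(y,Y)\le CJ2^{-j}. \tag{17}$$

So the points of level $J-1$ contribute at most $CJ^dV$.

For the other points, put $Y_j=Y$ for $j\le0$. For $j\ge1$, let $Y_j$ be a maximal subset of $Y_{j-1}$ with mutual distances at least $2^j$. Every point of $Y$ is at distance less than $2^{j+1}$ from $Y_j$.

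Assign each $y$ of level $j<J-1$ to a point $a\in Y_j$ with $2^j\le|y-a|<2^{j+2}$. At most $C2^{jd}$ points are assigned to each pair $(a,j)$.

Define the *gap* $k(a,j)$ as the least $k\ge1$ for which one of the following holds:

- $[j-k,j+k]\not\subset[0,J-1]$;
- some $t\in Y$ satisfies $2^{j-k}\le|t-a|\le2^{j+k}$.

We claim that every $y$ assigned to $(a,j)$ satisfies

$$\Lambda(y,Y)\le CJ2^{-j}\,k(a,j)^{-3/4}. \tag{18}$$

For $k=k(a,j)<8$ this follows from (17). For $k\ge8$, choose levels $i\in[j-k+3,j]$ and $i'\in[j+4,j+k-1]$ with $\epsilon_i,\epsilon_{i'}\ge ck^{3/4}/J$. Choose a symmetric matrix $M$ with $M(y-a)=v$ and $|M|\le C2^{-j}$, and consider

$$\tfrac12(t-a)^TM(t-a)\,\big[\theta_{i',a}(t)-\theta_{i,a}(t)\big].$$

The bracket equals one near $y$. By the definition of the gap, it vanishes near every point of $Y$. So (16) gives (18).

We next show that at most $Ck|Y|$ pairs have gap at most $k$. The first alternative in the definition of the gap accounts for at most $2k|Y|$ pairs.

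For the second alternative, fix $j$ and put $j_\pm=j\pm(k+3)$. Let $a\in Y_j$ have a point $t\in Y$ in the stated annulus. There are two cases.

- If $a\notin Y_{j_+}$, then $a\in Y_{j_-}\setminus Y_{j_+}$.
- If $a\in Y_{j_+}$, take $t'\in Y_{j_-}$ within $2^{j_-+1}$ of $t$. Then $0<|t'-a|<2^{j_+}/4$. So $t'\in Y_{j_-}\setminus Y_{j_+}$, and $t'$ determines $a$.

Hence there are at most $2(|Y_{j_-}|-|Y_{j_+}|)$ such points $a$. The sum over $j$ telescopes to at most $2(2k+6)|Y|$, as required.

Now group the gaps dyadically and use (18). The points of level below $J-1$ contribute at most

$$CJ^d\sum_{(a,j)}k(a,j)^{-3d/4}\le CJ^d|Y|\sum_{i\ge0}2^{i(1-3d/4)}\le CJ^d|Y|,$$

because $d\ge2$. ∎

*Lemma 2:* Let $P_e$ be the law of $u$ under (15) for fixed signs $e$, and let $P_0$ be the law of pure noise. If $\mu^2J^d\le c$, then

$$\log\big(1+\chi^2(P_e\|P_0)\big)\le C\mu^2J^dV.$$

*Proof:* Let $\varphi'$ be an independent copy of $\varphi$ with the same $e$. Let $I_y$ be $\ell^{-d}$ times the sum of $e^{\mathrm i(\varphi-\varphi')}$ over the pixels of cell $y$. The Gaussian second-moment formula gives

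$$1+\chi^2=E\exp\Big(2\rho\ell^d\operatorname{Re}\sum_{y\in\mathcal Y}I_y\Big),\qquad\rho\ell^d\le C\mu.$$

Put $\mathbf A_y\xi=\nabla\psi_\xi(y)-\nabla\psi_\xi(0)$ and $\omega_y=\mathbf A_y(\xi-\xi')$. Then $|\omega_y|\le C2^J\le\ell$.

On cell $y$, the phase $\varphi-\varphi'$ equals $\omega_y^Tt$ plus a function whose derivatives of orders $1,\dots,d$ are bounded by $C$. Summation by parts in each coordinate gives, for all values of $\vartheta$ and $\vartheta'$,

$$|I_y|^2\le C\mathcal K(\omega_y),\qquad\mathcal K(\omega)=\prod_{k=1}^d(1+|\omega_k|)^{-2}.$$

Divide the cells into $2^d$ classes by the parities of their coordinates. Condition on all the variables except the $\vartheta_y$ of one class. In that class, $I_y$ is then $e^{\mathrm i\vartheta_y}$ times a fixed number. For real $s$ and complex $w$,

$$E\exp\big(s\operatorname{Re}(e^{\mathrm i\vartheta_y}w)\big)\le\exp(s^2|w|^2/4).$$

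Hölder's inequality over the classes therefore gives

$$1+\chi^2\le E\exp\Big(C\mu^2\sum_y\mathcal K(\omega_y)\Big)\le e^{C\mu^2}\sum_{Y\subset\mathcal Y\setminus\{0\}}(C\mu^2)^{|Y|}\,E\prod_{y\in Y}\mathcal K(\omega_y). \tag{19}$$

We use Ball's theorem [21]: a section of a unit cube by a subspace of codimension $k$ through its center has volume at most $2^{k/2}$. Parallel sections are no larger, by the Brunn–Minkowski inequality.

Let $\mathbf A_Y$ be the matrix formed by stacking the $\mathbf A_y$, $y\in Y$. By Ball's theorem, the density of $\mathbf A_Y\xi$ is at most $2^{d|Y|/2}\det(\mathbf A_Y\mathbf A_Y^T)^{-1/2}$. Since $\mathcal K$ is integrable, conditioning on $\xi'$ gives

$$E\prod_{y\in Y}\mathcal K(\omega_y)\le C^{|Y|}\det(\mathbf A_Y\mathbf A_Y^T)^{-1/2}.$$

Order $Y$ as $y_1,\dots,y_p$. The determinant is the product over $q$ of $\det(\mathbf A_{y_q}\Pi_q\mathbf A_{y_q}^T)$. Here $\Pi_q$ is the orthogonal projection onto the common kernel of $\mathbf A_{y_1},\dots,\mathbf A_{y_{q-1}}$.

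Put $\Lambda_q=\Lambda(y_q,\{0,y_1,\dots,y_{q-1}\})$. For a unit vector $v$, the vector $\xi$ in the definition of $\Lambda_q$ lies in this kernel. Hence

$$1=v^T\mathbf A_{y_q}\xi\le\Lambda_q\,|\Pi_q\mathbf A_{y_q}^Tv|_2 .$$

It follows that $\det(\mathbf A_Y\mathbf A_Y^T)^{-1/2}\le\prod_q\Lambda_q^d$, for every ordering of $Y$.

Sum over ordered tuples, starting from the last point, and apply Lemma 1 at each step. Then (19) gives

$$1+\chi^2\le e^{C\mu^2}\sum_{p\ge0}\frac{(C\mu^2J^d)^p}{p!}\prod_{q=1}^p(V+q)=e^{C\mu^2}\big(1-C\mu^2J^d\big)^{-V-1}.$$

The lemma follows. ∎

*End of the proof.* Take

$$J=\big\lfloor\min\{\log_2(T/\ell),\,c_2\mu^{-2/d}\}\big\rfloor,$$

where $c_2$ is so small that the bound in Lemma 2 is at most $V/100$. The assumptions $F\ge C$ and $\mu\le c$ ensure that $J\ge1$.

Let the signs $e_k$ be independent and uniform. Their mutual information with $u$ satisfies

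$$\sum_kI(e_k;u)\le I(e;u)\le\max_e\mathrm{KL}(P_e\|P_0)\le V/100.$$

By Fano's inequality, any estimate of the signs is wrong, on average, for at least a quarter of them.

On each box, $\nabla_x\varphi$ differs from $\nabla_x\psi_e$ by at most $C2^J/\ell$. Also, $\varphi$ differs from $\psi_e$ by an affine function plus a term bounded by $C4^J$. These constants do not depend on $K_3$.

Now compare the two possible values of $\psi_e$ in root mean square over the pixels of the box. Their gradients differ by at least $cK_32^J/\ell$. The functions themselves differ by at least $cK_34^J$ modulo affine functions.

Fix $K_3$ large, and decode $e_k$ from a given estimate by choosing the nearer of the two alternatives. A wrong sign then forces an error on that box of at least $2^J/\ell$ for a frequency estimate, and at least $4^J$ for a phase estimate. The boxes cover a fraction at least $2^{-d}$ of the image. Hence

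$$\mathrm{RMSE}_\omega\ge c\,2^J/\ell,\qquad\mathrm{RMSE}_\varphi\ge c\,4^J.$$

These are the lower bounds in (6) and (7).

Finally, suppose that $LN\le1$ and $\lambda\le c$. Then $J=\lfloor\log_2(N/\ell)\rfloor$, so $V=1$ and $4^J\ge cF$. Moreover, the total variation distance between $P_e$ and $P_0$ is at most $\frac12(e^{0.01}-1)^{1/2}<0.1$. This proves Proposition 4, part 1, for both classes. ∎
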